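\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\D{\mathsf{D}}
\def\eps{\epsilon}
\newcommand\dotp[1]{\langle #1\rangle}
\DeclareMathOperator{\Pairs}{Pairs}
\DeclareMathOperator{\Triples}{Triples}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\logit}{logit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Concentration of Latent Dirichlet Allocation\\ When the Number of Topics Is Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms for latent Dirichlet allocation (LDA) turn word moments into topic moments by a correction that depends on the Dirichlet concentration $\alpha_0$. Suppose another number $a$ is used in its place. Can the corrected moments, of all orders, still be those of a valid collection of topics? If so, the same documents are generated exactly by a second model, with concentration $a$ and possibly infinitely many topics.

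We show that this happens for every LDA model, but only for $a$ exponentially small in the number $k$ of linearly independent topics. For every Dirichlet parameter $\alpha$, the threshold is $\prod_i\rho(\alpha_i)^{-1}$ up to polynomial factors, where $\rho(\theta)=(4\theta/e)^\theta\Gamma(\theta)/\Gamma(2\theta)\in(\sqrt2,2)$. Below it every concentration fits, and above it only $\alpha_0$ does. When the $\alpha_i$ are bounded away from $0$ and $\infty$, the transition is sharp and we find its constant. For the uniform prior it occurs at $(1+o(1))\sqrt{2k/(3\pi)}\,(e/4)^k$. The same threshold decides when the word counts of a document of negative binomial length are infinitely divisible.
\end{abstract}

\section{Introduction}

In latent Dirichlet allocation \citep{BNJ03}, the concentration $\alpha_0$ controls how many topics a typical document mixes. The spectral algorithm of \citet{AFHKL12} takes this number as an input. It forms modified moments $\Pairs_{\alpha_0}$ and $\Triples_{\alpha_0}$, which are positive combinations of the tensor squares and cubes of the topics, and then decomposes them.

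The modified moments can be formed with any value $a$ of the input. As $a$ varies they pass from raw moments to central moments, and the experiments of \citet{AFHKL12} use $a=0$. We ask which values of $a$ the data can rule out.

If the number of topics is prescribed, the data rule out every $a\ne\alpha_0$. Without that constraint there is a tradeoff: a document that mixes several pure topics might instead be explained by fewer topics, each of which is already a blend. In the limit $a=0$ this explanation always works, since every document can be given its own topic. For $a>0$ it is not clear that it ever works, or that anything short of $\alpha_0$ stops it.

\subsection{Summary of Contributions}

Call $a>0$ \emph{admissible} if some distribution over topics, used with concentration $a$, reproduces the law of documents of every length. This holds exactly when all the modified moments formed with $a$ have nonnegative entries (Theorem~\ref{thm:equiv}). We prove two results about the admissible set.

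Theorem~\ref{thm:main} holds for every Dirichlet parameter. It gives an explicit $R\in(2^{k/2},2^k)$ such that all $a\le 1/(R\cdot\mathrm{poly})$ are admissible, while no $a>\mathrm{poly}/R$ other than $\alpha_0$ is. So the concentration is never identifiable among models with arbitrarily many topics, but it becomes identifiable once an exponentially short interval at the origin is excluded.

Theorem~\ref{thm:sharp} replaces the polynomial factors by $1+o(1)$ when the $\alpha_i$ stay in a compact subset of $(0,\infty)$.

Both results rest on a sharp comparison between the law of one document and the law of a blend of two.

\subsection{Related Work}

\citet{DCTN25} extend the modified moments to all orders and deduce identifiability of LDA when $\alpha_0$ is known. For unknown $\alpha_0$, \citet{Jiang26} identifies it from a commutativity condition, within the class of models with at least three linearly independent topics. \citet{NH26} identify it from $2k$ words per document, within the class of models with $k$ topics. These results restrict the competing model. We place no restriction on its topics, as in the hierarchical Dirichlet process \citep{TJBB06}.

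In probabilistic language, we ask for which total masses a Dirichlet vector is the mean of a Dirichlet process. Such means are described by the Markov--Krein identity \citep{CR90}, and for a fixed total mass the law of the mean determines the base measure \citep{LR04}. \citet{LP14} observe that $\Beta(t/2,t/2)$, for $t>1$, arises both with mass $t$ and with mass $(t-1)/2$. On the line, Dirichlet means are tied to generalized gamma convolutions \citep{Bon92,BB17}, and \citet{Mergny26} shows that those of a given mass are closed under sums and nonnegative products. Remark~\ref{rem:line} explains why no one-dimensional projection detects our threshold. We know of no earlier result that locates it for $k\ge3$.

Two ingredients have precedents elsewhere. Proving positivity of a series through a reciprocal of the form $1/(1-E)$, where $E$ has nonnegative coefficients, is in the tradition of \citet{Kaluza28}. For integer $2\theta$, the maximum in Lemma~\ref{lem:gamma} is, up to normalization, the Gaussian entropy of a round sphere, which \citet{CM12} show is attained at the center. We give a direct proof for all $\theta>0$.

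\section{The Models}

\subsection{Latent Dirichlet Allocation}

There are $k\ge2$ topics, the columns of $O\in\mathbb R^{d\times k}$, each a point of the simplex $\Delta^{d-1}$. A document draws $h\sim\Dir(\alpha)$, with density
\[
P(x)=\frac1{Z(\alpha)}\prod_{i=1}^kx_i^{\alpha_i-1},\qquad
Z(\alpha)=\frac{\prod_i\Gamma(\alpha_i)}{\Gamma(\alpha_0)},\qquad \alpha_0=\sum_{i=1}^k\alpha_i .
\]
Its words are then drawn independently from $Oh$. We order the topics so that $\alpha_1\le\dots\le\alpha_k$, and write $\bar\alpha=\alpha/\alpha_0$. We keep the standing assumption of \citet{AFHKL12}.

\begin{assumption}\label{as:rank}
The columns of $O$ are linearly independent.
\end{assumption}

\subsection{Arbitrarily Many Topics}

Let $a>0$ and let $G$ be a probability measure on $\Delta^{d-1}$. In the \emph{model $(a,G)$}, the words of a document are drawn independently from $Y$, the mean of a Dirichlet process with parameter $aG$. Explicitly,
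\begin{equation}\label{eq:stick}
Y=\sum_{j\ge1}B_j\prod_{l<j}(1-B_l)\,y_j,
\end{equation}
where the $B_j\sim\Beta(1,a)$ and $y_j\sim G$ are independent \citep{Seth94}. If $G$ has finite support, this is LDA with concentration $a$ and no rank condition. The original model has $a=\alpha_0$ and $G=\sum_i\bar\alpha_i\delta_{O_i}$. The Markov--Krein identity \citep{CR90,LR04} states that, when $\max_iz_i<1$,
\begin{equation}\label{eq:MK}
\E(1-\dotp{z,Y})^{-a}=\exp\Bigl(-a\int\log(1-\dotp{z,x})\,G(dx)\Bigr).
\end{equation}

\section{Identifiability}

\begin{definition}[Admissible concentrations]
The set $\A$ consists of those $a>0$ for which some model $(a,G)$ gives documents of every length the same law as the LDA model $(O,\alpha)$. Equivalently, $Y$ has the law of $Oh$.
\end{definition}

Define the \emph{modified moments} to be the symmetric tensors $M_{a,N}$ given by
\[
F_a(z):=\E(1-\dotp{z,Oh})^{-a},\qquad
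\log F_a(z)=a\sum_{N\ge1}\frac{M_{a,N}(z,\dots,z)}N .
\]
The tensors $M_{a,1},\dots,M_{a,N}$ and the law of $N$ words determine one another. In the notation of \citet{AFHKL12},
\[
M_{a,2}=(a+1)\Pairs_a,\qquad M_{a,3}=\tfrac12(a+1)(a+2)\Triples_a .
\]

Write $\preceq$ for coefficientwise comparison of power series, and let $\D=\sum_iz_i\partial_i$. Since $Oh$ sums to one, differentiation gives
\begin{equation}\label{eq:ratio}
\sum_i\partial_i\log F_a=a\,\frac{F_{a+1}}{F_a}=a+\D\log F_a .
\end{equation}
Standard arguments give four forms of our question.

\begin{theorem}[Admissibility]\label{thm:equiv}
For $a>0$ and $q\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item (Exact Fit) $a\in\A$.
\item (Finite Fits) For every $N$, some LDA model with finitely many topics and concentration $a$ has the correct law of $N$ words.
\item (Positivity) Every $M_{a,N}$ has nonnegative entries; that is, $\log F_a\succeq0$.
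\item (Divisibility) If the document length is negative binomial, with generating function $((1-q)/(1-qs))^a$, then the vector of word counts is infinitely divisible on $\mathbb N^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:MK}, the model $(a,G)$ has the correct law of $N$ words exactly when $M_{a,l}=\int x^{\otimes l}dG$ for all $l\le N$. Carath\'eodory's theorem then gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

By \eqref{eq:ratio}, $M_{a,1}$ sums to one, and summing $M_{a,N+1}$ over one index gives $M_{a,N}$. Under 3 these tensors are therefore the marginals of an exchangeable sequence, and de Finetti's theorem supplies $G$. So $3\Rightarrow1$.

The counts in 4 have generating function $(1-q)^aF_a(qz)$. A law on $\mathbb N^d$ with an atom at $0$ is infinitely divisible exactly when it is compound Poisson, and this is condition 3.
\end{proof}

\begin{lemma}\label{lem:reduce}
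Under Assumption~\ref{as:rank}, $\A$ depends only on $\alpha$. Without the assumption, it can only be larger.
\end{lemma}

\begin{proof}
A measure $G$ that works for the identity matrix pushes forward to one that works for $O$. Conversely, \eqref{eq:stick} shows that the support of $G$ lies in that of $Y$. So a measure that works for $O$ lives on $O\Delta^{k-1}$, and we can apply a left inverse of $O$.
\end{proof}

\begin{remark}[Projections see no obstruction]\label{rem:line}
Every linear functional $X$ of $Oh$ is a Dirichlet mean of every mass $a<\alpha_0$. To see this, shift $X$ so that $X\ge1$ and take an independent $B\sim\Beta(a,\alpha_0-a)$. A product of independent nonnegative Dirichlet means of mass $\alpha_0$ is again one \citep[Theorem 1.4]{Mergny26}. Hence, for some $H$ on $[0,\infty)$ and all $r>0$,
\[
\E(1+rX)^{-a}=\E(1+rBX)^{-\alpha_0}=\exp\Bigl(-\alpha_0\int\log(1+rx)\,H(dx)\Bigr).
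\]
Letting $r\to\infty$ gives $\alpha_0H(x>0)=a$, so the restriction of $(\alpha_0/a)H$ to $x>0$ is the required base measure. In particular, all of $(0,\alpha_0]$ is admissible when $k=2$. The obstruction found below is that these base measures need not be the projections of a single $G$.
\end{remark}

\section{The Threshold}

From now on $O$ is the identity, as Lemma~\ref{lem:reduce} permits. Define
\[
\rho(\theta)=\Bigl(\frac{4\theta}e\Bigr)^{\theta}\frac{\Gamma(\theta)}{\Gamma(2\theta)},\qquad
R=\prod_{i=1}^k\rho(\alpha_i),\qquad
\kappa=k+\alpha_0+\frac1{\alpha_1}.
\]
With $\psi=\Gamma'/\Gamma$, we have $(\log\rho)'(\theta)=\log\theta-\psi(\theta+\frac12)<0$. So $\rho$ decreases from $\rho(0+)=2$ to $\rho(\infty)=\sqrt2$.

The letter $C$ denotes a universal constant that may change between occurrences. The \emph{bounded regime} means that $k\to\infty$ with all $\alpha_i\in[1/K,K]$ for a fixed $K$. Asymptotic statements in this regime are uniform over such $\alpha$.

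\subsection{Blending Two Documents}

Let $h'$ be an independent copy of $h$, and let $q_t$ be the density of $(1-t)h+th'$. We often parametrize $t$ by $\tau=\logit t$, so that $d\tau=dt/(t(1-t))$.

The following picture guides the proofs. When $a$ is small, a document from the model $(a,G)$ is usually close to a single draw from $G$, so $G$ should resemble $P$. With probability of order $a$, however, the document is a balanced blend of two draws. Blends crowd toward the center of the simplex, and $P$ must have room for them there. The next lemma measures the crowding.

\begin{lemma}\label{lem:blend}
For every interval $I$ of length at most $1$,
\[
\int_{\tau\in I}q_t\,d\tau\le10\kappa R\,P\qquad\text{almost everywhere.}
\]
In the bounded regime, if $|t-\frac12|\ge\eps>0$ on $I$, then for large $k$ the right side may be multiplied by $e^{-\eta k}$, where $\eta=\eta(K,\eps)>0$.
\end{lemma}

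This is proved in Appendix~\ref{app:blend}.

\subsection{General Dirichlet Priors}

\begin{theorem}[Admissible concentrations]\label{thm:main}
There is a universal constant $C$ such that the following hold for every $k\ge2$ and every $\alpha$.
\begin{itemize}
\item (Ambiguity) Every $a\in(0,\kappa^{-C}/R]$ is admissible.
\item (Rigidity) Every admissible $a\ne\alpha_0$ satisfies $a\le\kappa^C/R$ and $a<\alpha_1+\alpha_2$.
\end{itemize}
In particular $\alpha_0=\max\A$, and $\alpha_0$ is an isolated point of $\A$ whenever $k\ge3$.
\end{theorem}

We use three lemmas. The first is proved in Appendix~\ref{app:suff} and the other two in Appendix~\ref{app:nec}.

\begin{lemma}\label{lem:suff}
There are universal constants $C_1,C_2$ with the following property. Put $\Lambda=\exp(\kappa^{C_1})$ and
\[
W=\operatorname*{ess\,sup}_x\ \sup_{0<\delta<1}\int_\delta^{\min(1,\Lambda\delta)}\frac{q_t(x)}{P(x)}\,\frac{dt}t .
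\]
Then every positive $a\le1/(W+\kappa^{C_2})$ is admissible.
\end{lemma}

\begin{lemma}\label{lem:first}
Let $a\ne\alpha_0$ be admissible. Then $a<\alpha_1+\alpha_2$. If $k\ge167$, then also $a<1$.
\end{lemma}

\begin{lemma}\label{lem:boot}
Let $R_j=\prod_{i\le j}\rho(\alpha_i)$, with $R_0=1$. There are universal constants $C_3,C_4,\eta_0>0$ with the following property. Suppose $a<\min(1,2\alpha_2)$ is admissible and $0\le j<k$. If $j=0$ or $aR_j\le\kappa^{-C_3}$, then
\[
aR_j\le\kappa^{C_4}e^{-\eta_0(k-j)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the integral defining $W$ we have $dt/t=(1-t)\,d\tau$. The part with $t\le\frac12$ covers a $\tau$-interval of length at most $\log(2\Lambda)$. For the rest, $1-t\le e^{-l}$ when $\tau\in[l,l+1]$ and $l\ge0$. Summing Lemma~\ref{lem:blend} over unit intervals with integer endpoints gives $W\le\kappa^CR$. Lemma~\ref{lem:suff} now gives the first claim.

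Let $a\ne\alpha_0$ be admissible. By Lemma~\ref{lem:first}, $a<\alpha_1+\alpha_2\le\kappa$. If $k<167$, then $aR\le2^{167}\kappa$ and we are done. Otherwise Lemma~\ref{lem:boot} applies. Take the largest $j<k$ that satisfies its hypothesis. If $j<k-1$, then $aR_j\ge aR_{j+1}/2>\kappa^{-C_3}/2$, and the lemma forces $k-j\le C\log\kappa$. This bound also holds if $j=k-1$. Therefore
\[
aR\le2^{k-j}aR_j\le2^{k-j}\kappa^{C_4}\le\kappa^C.\qedhere
\]
\end{proof}

\begin{remark}[The other topics]
For $a\in\A$ the measure $G$ is unique, since its moments are the $M_{a,N}$. If also $a\le\alpha_1$, equation \eqref{eq:faces} shows that $G$ lives on the open simplex. Each topic of the second model then involves all $k$ original topics.
\end{remark}

\subsection{The Sharp Constant}

Define
\[
V=\sum_{i=1}^k\frac{2\alpha_i}{2\alpha_i+1},\qquad a_*=\frac1R\sqrt{\frac V\pi}.
\]

\begin{theorem}[Sharp transition]\label{thm:sharp}
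In the bounded regime, for each $\eps\in(0,1)$ and all large $k$,
\[
\bigl(0,(1-\eps)a_*\bigr]\cup\{\alpha_0\}\ \subseteq\ \A\ \subseteq\ \bigl(0,(1+\eps)a_*\bigr]\cup\{\alpha_0\}.
\]
\end{theorem}

The constant comes from the nearly balanced blends. Put
\[
J_\eps(x)=\int_{|t-1/2|\le\eps}\frac{q_t(x)}{P(x)}\,d\tau .
\]
The next two lemmas are proved in Appendix~\ref{app:sharp}.

\begin{lemma}\label{lem:laplace}
In the bounded regime,
\[
\lim_{\eps\to0}\limsup_{k\to\infty}\ \sup_x\,a_*J_\eps(x)\le2 .
\]
Moreover, $a_*J_{1/4}(x)\ge2-o(1)$ uniformly over $x$ with $\max_i|x_i/\bar\alpha_i-1|\le1/k$.
\end{lemma}

\begin{lemma}\label{lem:last}
Fix $C$. In the bounded regime, every admissible $a\le\kappa^C/R$ satisfies $a\le(1+o(1))a_*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The second inclusion follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:last}. For the first, split the integral defining $W$ at $|t-\frac12|=\eps'$. Cover the outer part by unit intervals as before, and use the second statement of Lemma~\ref{lem:blend}. This gives
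\[
W\le(\tfrac12+\eps')\sup_xJ_{\eps'}(x)+\kappa^Ce^{-\eta k}R .
\]
Since $\kappa=O(k)$, $V\le k$ and $R\ge2^{k/2}$, Lemma~\ref{lem:laplace} yields $a_*(W+\kappa^{C_2})\le1+o(1)$. Now apply Lemma~\ref{lem:suff}.
\end{proof}

\begin{remark}[Common priors]
For the uniform prior, $a_*=\sqrt{2k/(3\pi)}\,(e/4)^k$. For $\alpha_i=\frac12$, $a_*=\sqrt{k/(2\pi)}\,(e/(2\pi))^{k/2}$. For $\alpha_i=\alpha_0/k$ with $\alpha_0$ fixed, $R=\Theta(2^kk^{-\alpha_0})$, and Theorem~\ref{thm:main} puts the threshold at $2^{-k}$ up to powers of $k$.
\end{remark}

\section{Discussion: Sparsity}

A small concentration is usually read as a statement that documents are sparse in their topics. Our results say how far this is a property of the documents themselves. Enlarging the set of topics can make any LDA model sparser without changing its output. With many independent topics, however, this cannot be done by a moderate amount. The concentration must either stay at $\alpha_0$ or become so small that nearly every document has essentially one topic.

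These are statements about exact laws, and we do not bound the number of documents needed to reject a value of $a$. We also do not know whether $\A\setminus\{\alpha_0\}$ is exactly an interval for each finite $k$. Finally, ambiguity holds for every topic matrix by Lemma~\ref{lem:reduce}, but rigidity needs some condition on $O$: by Remark~\ref{rem:line} it fails for collinear topics.

\begin{thebibliography}{99}
\bibitem[Anandkumar et al.(2012)]{AFHKL12} A.~Anandkumar, D.~P. Foster, D.~Hsu, S.~M. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. arXiv:1204.6703, 2012.
\bibitem[Behme and Bondesson(2017)]{BB17} A.~Behme and L.~Bondesson. A class of scale mixtures of gamma($k$)-distributions that are generalized gamma convolutions. \emph{Bernoulli}, 23, 2017.
\bibitem[Blei et al.(2003)]{BNJ03} D.~M. Blei, A.~Y. Ng, and M.~I. Jordan. Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.}, 3, 2003.
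\bibitem[Bondesson(1992)]{Bon92} L.~Bondesson. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, 1992.
\bibitem[Cifarelli and Regazzini(1990)]{CR90} D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Colding and Minicozzi(2012)]{CM12} T.~H. Colding and W.~P. Minicozzi II. Generic mean curvature flow I: generic singularities. \emph{Ann. of Math.}, 175, 2012.
\bibitem[Do et al.(2025)]{DCTN25} D.~Do, S.~Chakraborty, J.~Terhorst, and X.~Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.
\bibitem[Jiang(2026)]{Jiang26} Z.~Jiang. Moment-based inference for regression with latent Dirichlet covariates. arXiv:2605.30718, 2026.
\bibitem[Kaluza(1928)]{Kaluza28} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.}, 28, 1928.
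\bibitem[Letac and Piccioni(2014)]{LP14} G.~Letac and M.~Piccioni. The Dirichlet curve of a probability in $\mathbb R^d$. arXiv:1405.4744, 2014.
\bibitem[Lijoi and Regazzini(2004)]{LR04} A.~Lijoi and E.~Regazzini. Means of a Dirichlet process and multiple hypergeometric functions. \emph{Ann. Probab.}, 32, 2004.
\bibitem[Mergny(2026)]{Mergny26} P.~Mergny. Stability of the Markov--Krein transform under classical convolutions. arXiv:2610.18436, 2026.
\bibitem[Nguyen and Ho(2026)]{NH26} V.~Nguyen and N.~Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.
\bibitem[Sethuraman(1994)]{Seth94} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica}, 4, 1994.
\bibitem[Teh et al.(2006)]{TJBB06} Y.~W. Teh, M.~I. Jordan, M.~J. Beal, and D.~M. Blei. Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.}, 101, 2006.
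\end{thebibliography}

\appendix

\section{Analysis of Blends}\label{app:blend}

We write $\Gamma_\theta$ for a gamma variable with shape $\theta$ and unit scale, and $\xi_\theta$ for $2B-1$ with $B\sim\Beta(\theta,\theta)$. Primes denote independent copies. The vector $\gamma$ has independent coordinates $\Gamma_{\alpha_i}$, so $\gamma=\Gamma_{\alpha_0}h$ with independent factors. The moment generating function of $\xi_\theta$ is
\begin{equation}\label{eq:mgf}
\varphi(s)=\sum_{j\ge0}\frac{(s^2/4)^j}{j!\,(\theta+\frac12)_j}\le\exp\Bigl(\frac{s^2}{2(2\theta+1)}\Bigr).
\end{equation}
It satisfies $\varphi''+(2\theta/s)\varphi'=\varphi$, and $\E\xi_\theta^2=1/(2\theta+1)$.

\subsection{Gamma variables}

\begin{lemma}\label{lem:gamma}
For $v\in[0,\frac12)$, let $m_\theta(v)$ be the supremum of the ratio of the density of $(\frac12-v)\Gamma_\theta+(\frac12+v)\Gamma'_\theta$ to the density of $\Gamma_\theta$. Then $m_\theta(v)$ is jointly continuous and strictly decreasing in $v$, and $m_\theta(0)=\rho(\theta)$.
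\end{lemma}

\begin{proof}
Writing the convolution as a beta integral, the ratio at the point $y(\frac14-v^2)$ is
\[
r(v,y)=\frac{\Gamma(\theta)}{\Gamma(2\theta)}\,y^\theta e^{-y(1/4+v^2)}\varphi(yv).
\]
At $v=0$ the maximum is $\rho(\theta)$, attained at $y=4\theta$. Since $\varphi(s)\le e^s$ for $s\geq 0$, the ratio is at most a constant times $y^\theta e^{-y(1/2-v)^2}$. So the maximizers stay in a compact subset of $(0,\infty)$, locally uniformly in $(\theta,v)$. This gives continuity.

Let $v>0$, let $y$ be a maximizer, and put $\ell=(\varphi'/\varphi)(yv)\in(0,1)$. Stationarity in $y$ says that $\theta/y=\frac14+v^2-v\ell$. Strict convexity of $\log\varphi$ and the differential equation give $1-\ell^2-2\theta\ell/(yv)>0$. Eliminating $\theta/y$,
\[
0>2\ell(\tfrac14+v^2-v\ell)-v(1-\ell^2)=(\ell-2v)(\tfrac12-v\ell).
\]
Hence $\partial_v\log r=y(\ell-2v)<0$ at every maximizer. By the envelope theorem, $m_\theta$ has a negative right derivative on $(0,\frac12)$.
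\end{proof}

\subsection{The proof of Lemma~\ref{lem:blend}}

The law of $(1-w)\gamma+w\gamma'$ is at most $\prod_im_{\alpha_i}(|w-\frac12|)$ times the law of $\gamma$. The same comparison holds after dividing each vector by its sum. The first vector then becomes $(1-t)h+th'$, where
\[
\logit t=\logit w+\Xi,\qquad\Xi=\log(\Gamma'_{\alpha_0}/\Gamma_{\alpha_0}),
\]
and $\Xi$ is independent of $(h,h')$.

Put $s=2\sqrt{\psi'(\alpha_0)}\le2(1+1/\alpha_0)\le2\kappa$. Since $\Xi$ has mean $0$ and variance $2\psi'(\alpha_0)$, we have $\Pr(|\Xi|\le s)\ge\frac12$. Integrate the comparison over $\logit w$ in the $s$-neighborhood of $I$. With the supremum taken over that neighborhood,
\[
\frac12\int_Iq_t\,d\tau\le(1+2s)\,\sup_w\prod_im_{\alpha_i}(|w-\tfrac12|)\;P .
\]
Lemma~\ref{lem:gamma} gives the first claim. In the bounded regime $s\to0$, so eventually $|w-\frac12|\ge\eps/2$ throughout. The second claim follows because $m_\theta(\eps/2)/\rho(\theta)$ has maximum less than $1$ on $[1/K,K]$. \qed

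\subsection{Density formulas}

Fix $x$ in the open simplex. For any $y\in\Delta^{k-1}$, the density of $(1-t)h+ty$ at $x$ is $P(x)\,k_t(x,y)$, where
\begin{equation}\label{eq:kernel}
k_t(x,y)=(1-t)^{1-\alpha_0}\prod_i\Bigl(1-\frac{ty_i}{x_i}\Bigr)^{\alpha_i-1}\mathbf 1\{ty_i<x_i\}.
\end{equation}
Consider the measure $\Omega_x=k_t(x,y)P(y)\,dy\,dt/t$. Its $t$-marginal is $(q_t(x)/P(x))\,dt/t$. In the coordinates $u_i=ty_i/x_i\in(0,1)$, we have $t=\dotp{x,u}$ and $t^{k-1}dt\,dy=\prod_ix_i\,du_i$. Thus
\begin{equation}\label{eq:Omega}
\Omega_x=\frac{t^{-\alpha_0}(1-t)^{1-\alpha_0}}{Z(\alpha)}\prod_ix_i^{\alpha_i}\bigl(u_i(1-u_i)\bigr)^{\alpha_i-1}\,du_i .
\end{equation}

\section{Analysis of Small Concentrations}\label{app:suff}

This appendix proves Lemma~\ref{lem:suff}. A direct expansion in $a$ is not uniform near the boundary of the simplex, where $a\log(1/x_i)$ is unbounded. We instead multiply $F_a$ and $F_{a+1}$ by a common series, chosen so that the signs of all coefficients in both products can be determined.

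Put
\[
\beta=\min(1,\alpha_1),\qquad\eps_0=\frac\beta{2k},\qquad\Psi(y)=\prod_i\frac1{y_i},\qquad
\delta=\delta(x)=\frac{x_{\min}}{4(\alpha_0+1)},
\]
where $x_{\min}=\min_ix_i$. Both $1/Z(\alpha)$ and $\E\Psi(h)^{\eps_0}=Z(\alpha-\eps_0\vec1)/Z(\alpha)$ are at most $\exp(\kappa^C)$, because all arguments of $\Gamma$ in them lie in $[1/(2\kappa),\kappa]$.

\subsection{A bound that is uniform up to the boundary}

\begin{lemma}\label{lem:crude}
There is $K_0=\exp(\kappa^C)$ such that $\int_{t\ge\delta}\Psi(y)^{\eps_0}\,d\Omega_x\le K_0$ for all $x$.
\end{lemma}

\begin{proof}
For $s,s'\ge\beta/2$ and $U\in(0,1]$, substituting $u=Uv$ gives
\begin{equation}\label{eq:inc}
\int_0^Uu^{s-1}(1-u)^{s'-1}du\le U^s\int_0^1\bigl(v(1-v)\bigr)^{\beta/2-1}dv\le\frac4\beta\,U^s .
\end{equation}
We use \eqref{eq:Omega}, with $\Psi(y)=\prod_it/(x_iu_i)$. Let $K_1=4^{\alpha_0}(4/\beta)^k/Z(\alpha)$, and let $T$ range over $\frac12,\frac14,\frac18,\dots$.

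If $t\in[T/2,T]$, then $u_i\le T/x_i$ for each $i$. By \eqref{eq:inc}, this region contributes at most
\[
K_1\prod_i\min(1,x_i/T)^{\alpha_i-\eps_0}\le K_1(x_{\min}/T)^{\beta/2}.
\]
The sum over $T\ge\delta$ is at most $K_1\kappa^C$.

If $1-t\in[T/2,T]$, then $1-u_i\le T/x_i$ for each $i$. Apply \eqref{eq:inc} in the variables $1-u_i$. This region contributes at most
\[
K_1\,T\,x_{\min}^{-k\eps_0}\prod_i\min(1,x_i/T)^{\alpha_i}\le K_1\,T\,x_{\min}^{-\beta/2}(x_{\min}/T)^{\beta/2}\le K_1\sqrt T ,
\]
which is summable.
\end{proof}

Set $\Lambda_0=K_0^{2/\eps_0}$, and choose $C_1$ so that $\Lambda\ge4(\alpha_0+1)\Lambda_0$. Assume $a\le1/(W+\kappa^{C_2})$. The constant $C_2$ will be chosen last, so we may take $a\kappa^C$ to be small for every other constant $C$. In particular $3a\le\eps_0/2$.

Let $Q$ be the density of $\Dir(\alpha-3a\vec1)$, that is, $Q=P\Psi^{3a}/\E\Psi(h)^{3a}$. Jensen's inequality gives $1\le\E\Psi(h)^{3a}\le1+O(a\kappa^C)$. As $\Psi(x)\ge1/x_{\min}$,
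\begin{equation}\label{eq:Q}
Q/P\ge\bigl(1-O(a\kappa^C)\bigr)\delta^{-3a}.
\end{equation}
Let $\tilde h\sim Q$ be independent of $h$, and let $r_t$ be the density of $(1-t)h+t\tilde h$.

\begin{lemma}\label{lem:rt}
For almost every $x$,
\begin{gather}
e^{-t/\delta}\le r_t/P\le e^{t/\delta}\quad\text{and}\quad r_{1-t}/Q\ge e^{-t/\delta}\qquad(0<t\le\delta),\label{eq:local}\\
\int_\delta^1\frac{r_t}P\,\frac{dt}t\le1+\bigl(1+O(a\kappa^C)\bigr)W.\label{eq:global}
\end{gather}
\end{lemma}

\begin{proof}
For $t\le\delta$, apply $|\log(1-v)|\le2v$, valid on $[0,\frac12]$, to \eqref{eq:kernel}. Since $y$ sums to one, $|\log k_t(x,y)|\le4(\alpha_0+1)t/x_{\min}=t/\delta$. The same bound holds with $\alpha-3a\vec1$ in place of $\alpha$. This proves \eqref{eq:local}.

The left side of \eqref{eq:global} is at most $\int_{t\ge\delta}\Psi(y)^{3a}d\Omega_x$. Where $\Psi>\Lambda_0$ we have $\Psi^{3a}\le\Psi^{\eps_0}/K_0$, so by Lemma~\ref{lem:crude} that part is at most $1$. Where $\Psi\le\Lambda_0$, the constraints $ty_i<x_i$ force $t\le x_{\min}\Psi(y)\le\Lambda\delta$. That part is therefore at most $\Lambda_0^{3a}W$.
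\end{proof}

\subsection{The proof of Lemma~\ref{lem:suff}}

Let $b=(1+\zeta)a$, with $\zeta\in(0,1]$ to be chosen. The constants in the error terms below do not depend on $\zeta$. Set $H(z)=\E(1-\dotp{z,\tilde h})^b$.

\paragraph{The two products.} For $A,A'>0$ and $s\in\{a,a+1\}$,
\[
A^{-s}A'^{\,b}=A^{b-s}+\frac{\Gamma(s-b)}{\Gamma(s)\Gamma(-b)}\int_0^1(1-t)^{s-1}t^{-b-1}\Bigl[\bigl((1-t)A+tA'\bigr)^{b-s}-A^{b-s}\Bigr]dt .
\]
For $b<0$ this is the usual beta integral for a product of negative powers, and it continues meromorphically to $\operatorname{Re}b<1$. Put
\[
c=\frac{b\,\Gamma(1+a-b)}{\Gamma(1+a)\Gamma(1-b)}=b\,(1+O(a)).
\]
The factor before the integral equals $c/\zeta$ for $s=a$, and $-c$ for $s=a+1$. Take $A=1-\dotp{z,h}$ and $A'=1-\dotp{z,\tilde h}$ with $z$ small, and average. We obtain
\begin{equation}\label{eq:products}
F_aH=\int(1-\dotp{z,x})^{b-a}\,U_0(x)\,dx,\qquad
F_{a+1}H=\int(1-\dotp{z,x})^{b-a-1}\,U_1(x)\,dx,
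\end{equation}
where
\begin{align*}
U_0&=P+\frac c\zeta\int_0^1(1-t)^{a-1}t^{-b-1}(r_t-P)\,dt,\\
U_1&=P-c\int_0^1(1-t)^{a}\,t^{-b-1}(r_t-P)\,dt.
\end{align*}
Fubini's theorem applies because $b<\eps_0$ and, by \eqref{eq:local},
\[
\|r_t-P\|_1=2\int(P-r_t)_+\le2\,\E\min(1,t/\delta(h))\le2t^{\eps_0}\,\E\,\delta(h)^{-\eps_0},
\]
where the last expectation is finite.

It suffices to show that $U_0,U_1\ge0$. Indeed $0<b-a<1$, so \eqref{eq:products} then gives $F_{a+1}H\succeq0$ and $F_aH=1-E$, with $E\succeq0$ and $E(0)=0$. Consequently
\[
F_{a+1}/F_a=F_{a+1}H\,(1+E+E^2+\cdots)\succeq0 ,
\]
and $a$ is admissible by \eqref{eq:ratio} and Theorem~\ref{thm:equiv}.

\paragraph{Common estimates.} For $t\le\delta$ we have $|r_t/P-1|\le2t/\delta$. So, for both values of $s$,
\[
c\int_0^\delta(1-t)^{s-1}t^{-b-1}|r_t/P-1|\,dt=O(a\delta^{-b}).
\]
Also,
\begin{align*}
c\int_\delta^1(1-t)^at^{-b-1}dt&=\delta^{-b}-1+O(a\delta^{-b}),\\
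c\int_\delta^1(1-t)^{a-1}t^{-b-1}dt&\le\delta^{-b}+\zeta+O(a\delta^{-b}).
\end{align*}
The first holds because dropping the factor $(1-t)^a$ changes the integral by $O(1)$. The second follows from the first, since the integrands differ by $(1-t)^{a-1}t^{-b}$ and $c\int_0^1(1-t)^{a-1}t^{-b}dt=b/a=1+\zeta$.

\paragraph{Positivity of $U_0$.} Keeping only $t\ge1-\delta$, and using \eqref{eq:local}, \eqref{eq:Q} and $b\le2a$,
\[
c\int_\delta^1(1-t)^{a-1}t^{-b-1}\frac{r_t}P\,dt\ge\frac{cQ}P\int_0^\delta v^{a-1}\Bigl(1-\frac v\delta\Bigr)dv
=\frac{c\,\delta^a}{a(a+1)}\,\frac QP\ge\bigl(1+\zeta-O(a\kappa^C)\bigr)\delta^{-b}.
\]
With the common estimates, this gives
\[
\zeta\,U_0/P\ge\zeta-(\delta^{-b}+\zeta)+\bigl(1+\zeta-O(a\kappa^C)\bigr)\delta^{-b}=\bigl(\zeta-O(a\kappa^C)\bigr)\delta^{-b}.
\]
Choose $\zeta=a\kappa^{C'}$, with a universal $C'$ large enough to make this nonnegative.

\paragraph{Positivity of $U_1$.} On $t\ge\delta$ we have $(1-t)^at^{-b}\le\delta^{-b}$. With our choice of $\zeta$, $c=a(1+O(a\kappa^C))$. The common estimates, \eqref{eq:global} and $aW\le1$ give
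\[
U_1/P\ge\delta^{-b}\Bigl(1-O(a)-c\int_\delta^1\frac{r_t}P\,\frac{dt}t\Bigr)\ge\delta^{-b}\bigl(1-aW-O(a\kappa^C)\bigr).
\]
By assumption $1-aW\ge a\kappa^{C_2}$. So $U_1\ge0$ once $C_2$ is large enough. \qed

\section{Analysis of Admissible Concentrations}\label{app:nec}

In this appendix $a\ne\alpha_0$ is admissible, and $G$ is the corresponding measure on $\Delta^{k-1}$.

\subsection{The proof of Lemma~\ref{lem:first}}

{\bf Faces.} The formula $M_{a,2}=(a+1)\E[hh^\top]-a\bar\alpha\bar\alpha^\top$ gives
\[
\int x_1x_2\,dG=\bar\alpha_1\bar\alpha_2\,\frac{\alpha_0-a}{\alpha_0+1}.
\]
So $a<\alpha_0$ and $G(x_1x_2>0)>0$. This settles the case $k=2$.

For a proper nonempty $S\subset\{1,\dots,k\}$, write $x_S=\sum_{i\in S}x_i$, and similarly $h_S$ and $\alpha_S$. Since $h_S\sim\Beta(\alpha_S,\alpha_0-\alpha_S)$, we have $\E(1+rh_S)^{-a}=r^{-\min(a,\alpha_S)+o(1)}$ as $r\to\infty$. Take logarithms in \eqref{eq:MK}, divide by $\log r$, and use dominated convergence to get
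\begin{equation}\label{eq:faces}
a\,G(x_S>0)=\min(a,\alpha_S).
\end{equation}
If $k\ge3$ and $a\ge\alpha_1+\alpha_2$, this gives $G(x_1+x_2>0)=G(x_1>0)+G(x_2>0)$. That contradicts $G(x_1x_2>0)>0$.

{\bf Fourth moments.} The function $\log F_a$ is the cumulant generating function of $\Gamma_ah$. This vector has the law of $B\gamma$, for an independent $B\sim\Beta(a,\alpha_0-a)$. By \eqref{eq:MK}, its $N$-th cumulant tensor is $a(N-1)!\int x^{\otimes N}dG$.

Take $m=\lfloor(k-1)/2\rfloor$ vectors $v_l$, supported on disjoint pairs in $\{2,\dots,k\}$, such that each $\dotp{v_l,\gamma}$ has mean $0$ and variance $1$. These variables are independent, and each has fourth cumulant $6\sum_i\alpha_iv_{l,i}^4\le6/\alpha_2\le12/a$. Let $T(x)=\sum_l\dotp{v_l,x}^2$. The second and fourth cumulants of $B\gamma$ give
\[
a\int T\,dG=m\,\E B^2,\qquad
6a\int T^2dG\le\E B^4\Bigl(m^2+2m+\frac{12m}a\Bigr)-(\E B^2)^2(m^2+2m).
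\]
Now use $\int T^2dG\ge(\int T\,dG)^2$ and $\E B^4/(\E B^2)^2\le\frac{(a+2)(a+3)}{a(a+1)}$. We obtain
\[
6m^2\le\frac{4a+6}{a+1}(m^2+2m)+12m\,\frac{(a+2)(a+3)}{a(a+1)} .
\]
If $a\ge1$, the right side is at most $5m^2+82m$. Then $m\le82$, so $k\le166$. \qed

\subsection{Coefficient inequalities}

For $n\in\mathbb N^k$ let $|n|=\sum_in_i$. Let $P_N$ and $G_N$ be the laws of the counts of $N$ words drawn from $x\sim P$ and from $x\sim G$, respectively. For example, $P_N(n)=\binom Nn\E h^n$ when $|n|=N$. Define
\[
p=\sum_{N\ge1}\frac{P_N}N,\qquad g=\sum_{N\ge1}\frac{G_N}N,\qquad
\omega_N=\prod_{i=1}^{N-1}\Bigl(1+\frac ai\Bigr)\in[1,(eN)^a].
\]
Then $f=F_a-1$ has coefficients $a\,\omega_{|n|}\,p(n)$, and $L=\log F_a$ has coefficients $a\,g(n)$.

We have $L\succeq0$ and $f=e^L-1$. Moreover, $(1+f)\D L=\D f$ implies
\[
\D L=(1-f)\D f+f^2\,\D L=(1-f+f^2)\D f-f^3\,\D L .
\]
It follows that
\begin{equation}\label{eq:bonf}
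L\preceq f,\qquad L^2\preceq2f,\qquad f-\tfrac12f^2\preceq L\preceq f-\tfrac12f^2+\tfrac13f^3 .
\end{equation}

To bound convolutions, split the words of a blended document according to their source. For $|n|=N$,
\begin{equation}\label{eq:split}
\int\binom Nnx^n\,q_t(x)\,dx=\sum_{M=0}^N\binom NMt^M(1-t)^{N-M}\,(P_M*P_{N-M})(n).
\end{equation}
For $0<M<N$, the measure $\binom NMt^M(1-t)^{N-M}d\tau$ is $\frac N{M(N-M)}$ times the $\Beta(M,N-M)$ law. That law gives mass at least $\frac12$ to $[\frac1{4N},1-\frac1{4N}]$, by stochastic comparison with the cases $M=1$ and $M=N-1$. Integrating \eqref{eq:split} over this interval and applying Lemma~\ref{lem:blend} gives
\begin{equation}\label{eq:pp}
(p*p)(n)\le C\kappa R\log(4N)\,p(n).
\end{equation}

\subsection{Negative binomial counts}

Let $\nu_{\theta,s}$ be the law of a Poisson variable with random mean $s\Gamma_\theta$, so that $\nu_{\theta,s}*\nu_{\theta,s}=\nu_{2\theta,s}$. Let $\lambda_\theta(y)=y^\theta e^{-y}/\Gamma(\theta)$. This function is log-concave, and it is at most $\sqrt\theta$ by Stirling's lower bound. For $n\ge1$,
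\begin{equation}\label{eq:nb}
n\,\nu_{\theta,s}(n)=\int_0^\infty\frac{(sy)^ne^{-sy}}{\Gamma(n)}\,\lambda_\theta(y)\,\frac{dy}y=\E\lambda_\theta(\Gamma_n/s).
\end{equation}

\begin{lemma}\label{lem:nb}
At $n=\lceil2s\theta\rceil$ we have $\nu_{2\theta,s}(n)\ge e^{-1/s}\rho(\theta)\,\nu_{\theta,2s}(n)$. Moreover, there is a universal $\eta_0>0$ such that, whenever $s\ge8^{1/\theta}$,
\[
\Bigl(\sum_n\sqrt{\nu_{2\theta,s}(n)\,\nu_{\theta,2s}(n)}\Bigr)^2\le e^{-\eta_0}.
\]
\end{lemma}

\begin{proof}
Let $u(y)=(y/\theta)^\theta e^{\theta-y}$ and $X=\Gamma_n/(2s)$. Then $\lambda_\theta$ is proportional to $u$, and $\lambda_{2\theta}(2y)=\rho(\theta)u(y)\lambda_\theta(y)$. By \eqref{eq:nb},
\[
\frac{\nu_{2\theta,s}(n)}{\nu_{\theta,2s}(n)}=\rho(\theta)\frac{\E u(X)^2}{\E u(X)}\ge\rho(\theta)\,e^{\E\log u(X)}.
\]
Since $\psi(n)\ge\log n-1/n$, we have $\E\log u(X)\ge-\theta/n-1/(2s)\ge-1/s$.

For the second claim it suffices to bound the total variation distance from below. Thinning shows that this distance is nondecreasing in $s$.

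If $\theta\le1$, take $s$ with $(1+2s)^\theta=8$. Then $\nu_{\theta,2s}(0)=\frac18$, while $\nu_{2\theta,s}(0)=(1+s)^{-2\theta}\le4^\theta/64\le\frac1{16}$.

If $\theta>1$, take $s=1$. Both laws have mean $2\theta$ and fourth central moment $O(\theta^2)$, and their variances are $4\theta$ and $6\theta$. By Cauchy--Schwarz, $(2\theta)^2\le O(\theta^2)\,\|\nu_{2\theta,1}-\nu_{\theta,2}\|_1$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:boot}}

Set $s=\max(k,8^{1/\alpha_2})$, $N_0=\lceil10s\alpha_0+k\rceil$ and $\omega=\omega_{2N_0}$. The length $N_0$ can be exponential in $\kappa$. However, $\log N_0\le C\kappa$, and the hypothesis on $a$ gives $s^a\le\max(k,64)$. Hence $\omega\le C\kappa^2$.

Let $\nu=\bigotimes_i\nu_{\alpha_i,s}$ and $\tilde\nu=\bigotimes_i\nu_{\alpha_i,2s}$. Conditioned on $|n|=N$, both equal $P_N$. So for $n\ne0$,
\[
\nu(n)=\chi(|n|)\,p(n),\qquad\tilde\nu(n)=\tilde\chi(|n|)\,p(n),
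\]
where $\chi(N)=N\nu_{\alpha_0,s}(N)$ and $\tilde\chi(N)=N\nu_{\alpha_0,2s}(N)$. Define
\[
\mu(n)=\chi(|n|)\,g(n)\,\mathbf1\{1\le|n|\le N_0\},\qquad
\mathcal E=\{n:\ n_i=\lceil2s\alpha_i\rceil\text{ for all }i\le j\}.
\]
We estimate $(\mu*\mu)(\mathcal E)$ from both sides.

{\bf From above.} By \eqref{eq:nb} and log-concavity, for $M,M'\ge1$,
\[
\chi(M)\chi(M')\le\E\bigl[\lambda_{\alpha_0}(\Gamma_{M+M'}/(2s))^2\bigr]\le\sqrt{\alpha_0}\;\tilde\chi(M+M').
\]
On $|n|\le2N_0$, the first two inequalities of \eqref{eq:bonf} give $g\le\omega p$ and $g*g\le2\omega p/a$. Therefore
\[
\mu*\mu\le\omega^2\,\nu*\nu\qquad\text{and}\qquad\mu*\mu\le\frac{2\omega\sqrt{\alpha_0}}a\,\tilde\nu .
\]
Sum the geometric mean of these two bounds over $\mathcal E$. The sum factors over coordinates, and the second part of Lemma~\ref{lem:nb} applies to each $i>\max(j,1)$. Thus
\begin{equation}\label{eq:above}
(\mu*\mu)(\mathcal E)^2\le\frac{2\omega^3\sqrt{\alpha_0}}a\,(\nu*\nu)(\mathcal E)\,\tilde\nu(\mathcal E)\,e^{-\eta_0(k-j-1)}.
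\end{equation}

{\bf From below.} Merge the coordinates $j+1,\dots,k$ into their sum, and denote the resulting pushforwards by bars. We claim that $\bar g\ge\bar p/2$ on $|n|\le N_0$. For $j=0$ the two are equal. For $j\ge1$, the merged prior is Dirichlet and $a$ is admissible for it. Its value of $R$ is at most $2R_j$, and its value of $\kappa$ is no larger than before. So \eqref{eq:bonf} and \eqref{eq:pp} give
\[
\bar g\ge\bar p-\tfrac12a\omega^2\,\bar p*\bar p\ge(1-\kappa^CaR_j)\,\bar p ,
\]
which proves the claim if $C_3$ is large enough.

Let $\nu^\circ$ be the restriction of $\nu$ to $1\le|n|\le N_0$. Since $\mathcal E$ depends only on the merged counts, $(\mu*\mu)(\mathcal E)\ge\frac14(\nu^\circ*\nu^\circ)(\mathcal E)$.

If two count vectors add up to a point of $\mathcal E$, the first $j$ coordinates of each sum to at most $2s\alpha_0+k$. Under $\nu$, the sum of the other coordinates is independent of these. It is zero with probability at most $s^{-\alpha_k}\le\frac18$, and it exceeds $8s\alpha_0$ with probability at most $\frac18$. Hence
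\[
(\mu*\mu)(\mathcal E)\ge\tfrac14\bigl(\tfrac34\bigr)^2(\nu*\nu)(\mathcal E)\ge\tfrac18(\nu*\nu)(\mathcal E).
\]

{\bf Conclusion.} Since $s\ge k$, the first part of Lemma~\ref{lem:nb} gives $(\nu*\nu)(\mathcal E)\ge e^{-1}R_j\,\tilde\nu(\mathcal E)$. Substituting into \eqref{eq:above},
\[
aR_j\le128e\,\omega^3\sqrt{\alpha_0}\;e^{-\eta_0(k-j-1)}\le\kappa^{C_4}e^{-\eta_0(k-j)}.
\]
This proves the lemma. \qed

\section{Analysis of the Sharp Constant}\label{app:sharp}

We work in the bounded regime, and implied constants may depend on $K$.

\subsection{The proof of Lemma~\ref{lem:laplace}}

Let $\xi_i=\xi_{\alpha_i}$ be independent, and put
\[
X=\frac12\sum_ix_i\xi_i,\qquad
\mathrm{KL}(x)=\sum_i\bar\alpha_i\Bigl(\frac{x_i}{\bar\alpha_i}-1-\log\frac{x_i}{\bar\alpha_i}\Bigr).
\]
Divide \eqref{eq:Omega} by $1-t$ and substitute $u_i=(1+\xi_i)/2$, so that $t=\frac12+X$. This gives the exact formula
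\begin{equation}\label{eq:J}
J_\eps(x)=R\;\Gamma(\alpha_0)\Bigl(\frac e{\alpha_0}\Bigr)^{\alpha_0}\,e^{-\alpha_0\mathrm{KL}(x)}\;\E\bigl[(1-4X^2)^{-\alpha_0};\,|X|\le\eps\bigr].
\end{equation}
Let $\sigma^2=\frac14\sum_i\bar\alpha_i^2/(2\alpha_i+1)$, the variance of $X$ at $x=\bar\alpha$. Then $1-8\alpha_0\sigma^2=V/(2\alpha_0)$, which stays in a compact subset of $(0,1)$. By Stirling's formula,
\begin{equation}\label{eq:const}
R\;\Gamma(\alpha_0)\Bigl(\frac e{\alpha_0}\Bigr)^{\alpha_0}(1-8\alpha_0\sigma^2)^{-1/2}=\frac{2+o(1)}{a_*}.
\end{equation}

{\bf Lower bound.} If $\max_i|x_i/\bar\alpha_i-1|\le1/k$, then $\alpha_0\mathrm{KL}(x)=O(1/k)$ and $\E X^2=(1+o(1))\sigma^2$. The summands of $X$ are $O(1/k)$ and $\sigma$ has order $k^{-1/2}$, so $X/\sigma$ is asymptotically standard normal. Use $(1-4X^2)^{-\alpha_0}\ge e^{4\alpha_0X^2}$, and apply Fatou's lemma along subsequences on which $\alpha_0\sigma^2$ converges. For $\eps=\frac14$, the expectation in \eqref{eq:J} is then at least $(1-o(1))(1-8\alpha_0\sigma^2)^{-1/2}$. Now apply \eqref{eq:const}.

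{\bf Upper bound.} Fix a small $\eps>0$ and put $\eps_1=16\eps$. For arbitrary $x$, define
\[
X_0=\frac12\sum_i\min\bigl(x_i,(1+\eps_1)\bar\alpha_i\bigr)\xi_i,\qquad
\Delta=\sum_i\bigl(x_i-(1+\eps_1)\bar\alpha_i\bigr)_+ .
\]
Then $|X-X_0|\le\Delta/2$. The function $v-1-\log v$ is nonnegative and lies above its tangent at $1+\eps_1$, so $\mathrm{KL}(x)\ge\eps_1\Delta/2=8\eps\Delta$. On the event $|X|\le\eps$ we have $X^2\le X_0^2+\eps\Delta$, and hence
\[
-\log(1-4X^2)\le4(1+\eps_1)X^2\le4(1+\eps_1)X_0^2+\mathrm{KL}(x).
\]
By \eqref{eq:mgf}, $\E e^{sX_0}\le\exp(s^2(1+\eps_1)^2\sigma^2/2)$ for all real $s$. Averaging over a Gaussian $s$ gives
\[
\E\exp\bigl(4(1+\eps_1)\alpha_0X_0^2\bigr)\le\bigl(1-8(1+\eps_1)^3\alpha_0\sigma^2\bigr)^{-1/2}=(1+O(\eps))(1-8\alpha_0\sigma^2)^{-1/2}.
\]
The terms $\mathrm{KL}(x)$ cancel in \eqref{eq:J}. So $a_*J_\eps(x)\le2+O(\eps)+o(1)$, uniformly in $x$. \qed

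\subsection{The proof of Lemma~\ref{lem:last}}

We test one coefficient. Let $n_i=\lceil k^4\alpha_i\rceil$ and $N=|n|=O(k^5)$. Since $a$ is exponentially small in $k$, we have $\omega_N=1+o(1)$. The last inequality of \eqref{eq:bonf} and $L\succeq0$ give
\begin{equation}\label{eq:test}
\frac a2\,\frac{(p*p)(n)}{p(n)}\le(1+o(1))\Bigl(1+\frac{a^2}3\,\frac{(p*p*p)(n)}{p(n)}\Bigr).
\end{equation}

{\bf Two sources.} Integrate \eqref{eq:split} against $d\tau$ over $t\in[\frac14,\frac34]$, and divide by $P_N(n)$. The terms $M=0$ and $M=N$ contribute $O(1)$, so
\[
\E_{x\sim\Dir(\alpha+n)}\,J_{1/4}(x)\le\frac{(p*p)(n)}{p(n)}+O(1).
\]
Under $\Dir(\alpha+n)$, each $x_i/\bar\alpha_i$ has mean $1+O(k^{-4})$ and variance $O(k^{-4})$. By Chebyshev's inequality and a union bound, $\max_i|x_i/\bar\alpha_i-1|\le1/k$ with probability $1-O(1/k)$. Lemma~\ref{lem:laplace} shows that the left side of \eqref{eq:test} is at least $(1-o(1))\,a/a_*$.

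{\bf Three sources.} Let $0<M<N'\le N$. The binomial weight $\binom{N'}Mt^M(1-t)^{N'-M}$ is at least $1/(N'+1)$ at $t=M/N'$, and its logarithm is $N'$-Lipschitz in $\tau$. Integrate \eqref{eq:split}, at length $N'$, over the $\tau$-interval of length $1/N'$ with right endpoint $\logit(M/N')$. Lemma~\ref{lem:blend} gives
\[
P_M*P_{N'-M}\le k^{O(1)}R\,P_{N'},
\]
with an additional factor $e^{-\eta k}$ when $M\le N'/3$.

In any split of $N$ into three positive parts, the smallest part is at most $N/3$. Combine the other two parts first, and then the smallest. Summing over the at most $N^2$ splits,
\[
(p*p*p)(n)\le k^{O(1)}e^{-\eta k}R^2\,p(n).
\]
Since $aR\le\kappa^C$, the right side of \eqref{eq:test} is $1+o(1)$. Hence $a\le(1+o(1))a_*$. \qed

\end{document}
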